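\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{\it Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent Proof.\quad}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ua}{\mathcal{U}_{adm}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Critical Discount Rates for Mean-Field Stochastic Control with Elephant Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider discounted control, in the weak formulation, of jump diffusions that depend on the entire past of the state and of its law. The law and the control act on the drift, through the noise, and on the jump intensity. These coefficients and the reward are bounded, measurable in the state and $C^1$ in the law. Let $\rho$ be the discount rate, $L$ the Lipschitz constant of the dynamics in the law, and $\Lambda$ the Laplace transform of the measure that weights the past.

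\begin{itemize}
\item Suppose that $2\rho>cL^2\Lambda(2\rho)$, where $c=1$ in general and $c=2/\pi$ if the jump intensity does not depend on the law. Then the adjoint processes exist, transversality is a conclusion rather than a hypothesis, and the maximum condition is necessary. The control set and the information flow are arbitrary. For every other $\rho>0$, the maximum condition in normal form can fail for all choices of the adjoint processes.

\item For bounded convex control sets, coefficients smooth in the control and likelihoods observed by the controller, we prove a sufficient maximum principle with no concavity in the state. Concavity in the law is replaced by an explicit inequality, which cannot be relaxed.
\end{itemize}
\end{abstract}

\paragraph{MSC(2010):} 93E20, 60H10, 60J75, 49K45.

\paragraph{Keywords:} Mean-field control; elephant memory; infinite horizon; transversality condition; partial information; stochastic maximum principle.

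\section{Introduction}

Following Agram and {\O}ksendal \cite{AO}, a stochastic system is said to have \emph{elephant memory} if its coefficients at time $t$ depend on all that the state and its law have done since time $0$. We are concerned with the control of such systems over an infinite horizon. The state is a weak solution of
\begin{equation}\label{state}
\begin{aligned}
dX(t)={}&\{b(t,X_t)+\sigma(t,X_t)\beta(t,X_t,M_t,u(t))\}dt+\sigma(t,X_t)dB^u(t)\\
&+\textstyle\int_{\R_0}\gamma(t,X_t,\zeta)\{N(dt,d\zeta)-\nu(d\zeta)dt\};\quad t\ge0,
\end{aligned}
\end{equation}
where $B^u$ is a Brownian motion and the jump measure $N$ has intensity $\lambda(t,X_t,M_t,u(t),\zeta)\nu(d\zeta)dt$. Here $X_t$ is the history of the state and $M_t$ is the history of its law. The controller maximizes $\E\int_0^\infty e^{-\rho t}f(t,X_t,M_t,u(t))dt$.

Both infinite horizon maximum principles of \cite{AO} assume that the adjoint equations have a solution satisfying a transversality condition. The sufficient one also assumes that the Hamiltonian is concave in the state, the law, their histories and the control. We determine how far these hypotheses can be removed when $\beta,\lambda,f$ are bounded and $C^1$ in the law.

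Let the past be weighted by a measure $\mu$ with Laplace transform $\Lambda$, and let $L$ be the Lipschitz constant of $(\beta,2\sqrt\lambda)$ in the law, normalized as in Section 2. Define $\rho_*$ by
\begin{equation}\label{crit}
2\rho_*=cL^2\Lambda(2\rho_*),\qquad
c=\begin{cases}2/\pi&\text{if $\lambda$ does not depend on the law,}\\ 1&\text{otherwise.}\end{cases}
\end{equation}
Our main result is that \emph{the necessary maximum principle holds for all such systems if and only if $\rho>\rho_*$} (Theorems \ref{nec} and \ref{ex1}). Above $\rho_*$ we construct the adjoint processes and prove transversality. We use no convexity of the control set, no smoothness in the state or the control, and no restriction on the controller's information. Without memory in the law, $\rho_*$ equals $L^2/\pi$ or $L^2/2$. For the memory of \cite{AO}, which never fades,
\[
\rho_*=\tfrac14\big(cL^2+\sqrt{c^2L^4+4cL^2}\,\big).
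\]
The way in which the coefficients depend on the state has no effect on this rate.

For the sufficient principle we take a bounded convex control set and coefficients smooth in the control, and we assume that the controller observes the likelihood processes. Concavity is then replaced by the inequality
\begin{equation}\label{budget}
a\Lambda(\rho)+2\ell\sqrt{\Lambda(\rho)}\le\kappa\rho .
\end{equation}
Here $a$ measures the convexity of the Hamiltonian in the law, $\ell$ the oscillation of its derivative in the law, and $\kappa$ its concavity relative to the entropy rate. This inequality is also exact (Theorems \ref{suf} and \ref{ex2}).

Halkin \cite{H} showed that transversality can fail in deterministic problems, and Aseev and Veliov \cite{AV} recovered it under a dominating discount. Orrieri and Veverka \cite{OV} proved a necessary principle for discounted dissipative diffusions with smooth coefficients, without memory or mean-field terms. For infinite horizon systems with memory, transversality remains a hypothesis in the recent work of Djaber \textit{et al} \cite{DNY}. We know of no earlier determination of a critical rate for mean-field systems.

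On a finite horizon, Guatteri \textit{et al} \cite{GMW} proved Peng's principle for mean-field delay equations. Hafsi \textit{et al} \cite{HMP} treated discrete path dependence, with sufficiency under joint convexity. Ouyang and Pham \cite{OP} dispense with convexity in the state for nondegenerate diffusions, when the law enters through penalties that are convex along mixtures. Condition \eqref{budget} allows that convexity to fail, and allows the law to enter the dynamics.

The weak formulation, with an adjoint process that represents the remaining reward, goes back to Davis and Varaiya \cite{DV}. Mean-field versions are in Carmona and Lacker \cite{CL}, Djehiche and Hamad\`ene \cite{DH} and Choutri and Tembine \cite{CT}. Pinsker's inequality was used for McKean--Vlasov equations by Lacker \cite{La}. The estimates of Lemma \ref{tv} are classical in nature; see Jacod and Shiryaev \cite{JS} and Hajek \cite{Ha}. What is new is that they yield the exact thresholds, for every memory measure.

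Our class does not contain that of \cite{AO}, since we exclude unbounded data and any dependence of $\sigma,\gamma$ on the law. Dependence of $\sigma,\gamma$ on the control is allowed only in Theorem \ref{vol}. As in \cite{AO}, maximum principles are in normal form, that is, the reward has multiplier one.

Section 2 describes the model. Section 3 contains well-posedness and the finite horizon results, Section 4 the infinite horizon theorems, and Section 5 the examples that prove sharpness.

\section{Framework}

Under a reference probability $\PP$, let $B$ be a $d$-dimensional Brownian motion, $N$ a Poisson random measure with L\'evy measure $\nu$, and $\xi$ a standard normal variable, all independent. Let $\tilde N$ be the compensated measure. Let $\mathbb F=\{\mathcal F_t\}$ be the augmented filtration they generate, with $\xi$ known at time $0$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and $C$ for constants that may change from line to line.

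We suppose that \eqref{state} with $\beta=0$ and $\lambda=1$ has an adapted solution $X$ under $\PP$. This process is fixed, and dependence on $X_t$ is absorbed into $\omega$. The controller's information is any subfiltration $\mathbb G=\{\mathcal G_t\}$ satisfying the usual conditions. The control set $U$ is any nonempty measurable space, and $\Ua$ consists of the $U$-valued $\mathbb G$-predictable processes.

\subsection{Spaces of measures and memory}

Let $\mathcal M$ be a real separable Hilbert space and $\Phi$ a progressive $\mathcal M$-valued process. We assume that $\|\Phi\|\le K$ and that, for each $t$, the values of $\Phi(t)$ lie in a set of diameter at most $2$. The law at time $t$ is represented by the expectation of $\Phi(t)$. If $Y$ is centered and integrable, then $\E[Y\Phi(t)]$ is $\frac12\E|Y|$ times a difference of two averages of $\Phi(t)$. Hence, under $\PP$ or any equivalent probability,
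\begin{equation}\label{diam}
\|\E[Y\Phi(t)]\|\le\E|Y|.
\end{equation}

The Sobolev space of measures of \cite{AO} has the norm $\|m\|^2=\int|\int e^{-ixy}m(dx)|^2(1+|y|)^{-n}dy$, $n\ge2$. It is covered by taking $\Phi(t)=\sqrt{n-1}\,\delta_{X(t)}$. Indeed, the cosine transform of the convex weight is nonnegative, so $\|\delta_x-\delta_{x'}\|^2\le4/(n-1)$. Since $\Phi(t)$ may depend on all of $X_t$, joint laws at several times are covered too.

Let $\mu\ne0$ be a measure on $[0,\infty)$ such that
\[
\Lambda(s):=\textstyle\int e^{-st}\mu(dt)<\infty\quad\text{for all }s>0 .
\]
Then $w(t):=\mu([0,t])^{1/2}$ grows more slowly than any exponential. The norms on the present law and its history in \cite{AO} correspond to $\mu=\delta_0+dt$, for which $\Lambda(s)=1+1/s$.

\begin{itemize}
\item $\bar{\mathcal M}:=L^2(\mu;\mathcal M)$, with norm $\|\cdot\|_\mu$ and scalar product $\langle\cdot,\cdot\rangle$.
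\item A \emph{flow} is a measurable map $m:[0,\infty)\to\mathcal M$ with $\|m(t)\|\le K$. Its history $m_t\in\bar{\mathcal M}$ is $m_t(s)=m(t-s)\mathbf 1_{s\le t}$. We define $\Phi_t$ in the same way.
\item For $g>0$, $\mathcal H_g:=L^2(e^{-2gt}dt;\mathcal M)$, with norm $\|\cdot\|_g$, and $\mathcal P_g:=L^2(e^{2gt}dt;\bar{\mathcal M})$.
\end{itemize}
By Fubini's theorem,
\begin{equation}\label{fub}
\textstyle\int_0^\infty e^{-2gt}\|m_t\|_\mu^2dt=\Lambda(2g)\|m\|_g^2 .
\end{equation}

\subsection{Coefficients and likelihoods}

The coefficients are jointly measurable functions of $(t,\omega,\bar m,u)$, where $\bar m\in\bar{\mathcal M}$, and $\lambda$ also depends on $\zeta$. We take $\beta,\lambda$ predictable and $f$ progressive. The following assumptions are in force throughout.

\begin{itemize}
\item[(A1)] $|\beta|\le K$, $K^{-1}\le\lambda\le K$ and $\|\lambda-1\|_\nu\le K$.
\item[(A2)] The maps $\beta$, $f$ and the $L^2(\nu)$-valued map $\lambda-1$ are continuously Fr\'echet differentiable in $\bar m$, with derivative $\nabla$. Both $f$ and $\nabla f$ are uniformly bounded on histories of flows.
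\item[(A3)] For all $t,\omega,u,\bar m,\bar m'$,
\[
|\beta(t,\bar m,u)-\beta(t,\bar m',u)|^2+4\big\|\sqrt{\lambda(t,\bar m,u)}-\sqrt{\lambda(t,\bar m',u)}\big\|_\nu^2\le L^2\|\bar m-\bar m'\|_\mu^2 .
\]
\end{itemize}
Differentiating (A3) and using Fatou's lemma, we get
\begin{equation}\label{fisher}
|\nabla\beta[v]|^2+\textstyle\int\lambda^{-1}(\nabla\lambda[v])^2d\nu\le L^2\|v\|_\mu^2,\qquad v\in\bar{\mathcal M}.
\end{equation}
With $c$ as in \eqref{crit}, put
\[
\vartheta(g):=\big(cL^2\Lambda(2g)/(2g)\big)^{1/2}.
\]
If $L>0$, this function decreases continuously from $\infty$ to $0$, and $\vartheta(\rho_*)=1$. If $L=0$, we set $\rho_*=0$.

For a flow $m$ and $u\in\Ua$, evaluate the coefficients at $(t,m_t,u(t))$ and form the stochastic exponential
\[
Z^{m,u}:=\mathcal E\big(\textstyle\int\beta\,dB+\iint(\lambda-1)\,d\tilde N\big).
\]
By (A1) it is a positive square integrable martingale on bounded intervals. It defines a probability $\PP^{m,u}$ on each $\mathcal F_t$, under which $B-\int\beta\,dt$ is a Brownian motion and $N$ has intensity $\lambda\nu$. Expectations of time integrals are always computed for each time separately.

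\begin{lemma}\label{tv}
Let $Z,Z'$ be the likelihoods of two predictable pairs $(\beta,\lambda)$ and $(\beta',\lambda')$ satisfying (A1). Suppose that, for a constant $V$,
\[
D:=\textstyle\int_0^t\big\{|\beta-\beta'|^2+4\|\sqrt\lambda-\sqrt{\lambda'}\|_\nu^2\big\}ds\le V\quad\text{a.s.}
\]
\begin{description}
\item[(i)] $(\E|Z(t)-Z'(t)|)^2\le V$. If $\lambda=\lambda'$, the bound improves to $2V/\pi$.
\item[(ii)] $\E[Z'(t)(Z(t)/Z'(t)-1)^2]\le e^{CV}-1$.
\item[(iii)] On any filtered space, a martingale $Y$ with $Y(0)=0$ and $\langle Y\rangle(t)\le V$ satisfies $(\E|Y(t)|)^2\le V$. If $Y$ is continuous, the bound improves to $2V/\pi$.
\end{description}
\end{lemma}

\begin{proof}
(i) We have $\sqrt{Z(t)Z'(t)}=Z''(t)e^{-D/8}$, where $Z''$ is the likelihood of $(\frac12(\beta+\beta'),\sqrt{\lambda\lambda'})$. Thus $A:=\E\sqrt{Z(t)Z'(t)}\ge e^{-V/8}$. By Cauchy--Schwarz,
\[
(\E|Z(t)-Z'(t)|)^2\le(2-2A)(2+2A)\le4(1-e^{-V/4})\le V.
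\]
If $\lambda=\lambda'$, then under $Z'(t)\,d\PP$ the ratio $Z/Z'$ is the exponential of a continuous martingale with bracket at most $V$. Write this martingale as a time-changed Brownian motion $W$. Optional stopping for the submartingale $|e^{W(s)-s/2}-1|$ gives
\[
\E|Z(t)-Z'(t)|\le\E|e^{W(V)-V/2}-1|=2\PP(|W(V)|\le V/2)\le\sqrt{2V/\pi}.
\]

(ii) Under $Z'(t)\,d\PP$, the process $(Z/Z')^2$ is a positive local martingale times
\[
\exp\textstyle\int\{|\beta-\beta'|^2+\int(\lambda-\lambda')^2/\lambda'\,d\nu\}ds .
\]
By (A1), this factor is at most $e^{CV}$.

(iii) Use Cauchy--Schwarz, or, in the continuous case, optional stopping for $|W|$.
\end{proof}

\subsection{Hamiltonian and adjoint equations}

Theorem \ref{exist} associates with each $u\in\Ua$ a unique flow $M^u$ such that $M^u(t)=\E^{M^u,u}[\Phi(t)]$. We abbreviate $Z^{M^u,u}$ and $\E^{M^u,u}$ to $Z^u$ and $\E^u$. A hat denotes evaluation along a given control $\hat u$. In particular,
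\[
d\hat B=dB-\hat\beta\,dt,\qquad\hat N(dt,d\zeta)=N(dt,d\zeta)-\hat\lambda\,\nu(d\zeta)dt .
\]
For predictable $q$ and $r$, the Hamiltonian is
\[
H(t,\bar m,u):=e^{-\rho t}f(t,\bar m,u)+q(t)\cdot\beta(t,\bar m,u)+\textstyle\int r(t,\zeta)(\lambda(t,\bar m,u,\zeta)-1)\nu(d\zeta).
\]
The adjoint processes are $(p,q,r)$ and a deterministic $\bar{\mathcal M}$-valued function $\psi$, solving
\begin{equation}\label{adj}
\begin{cases}
dp(t)=-\{\hat H(t)+\langle\psi(t),\Phi_t\rangle\}dt+q(t)dB(t)+\int r(t,\zeta)\tilde N(dt,d\zeta),\\
\psi(t)=\hE[\nabla\hat H(t)].
\end{cases}
\end{equation}
The process $p$ is adjoint to the likelihood. The function $\psi$ is adjoint to the law and, in contrast with \cite{AO}, it enters the equation for $p$. The \emph{maximum condition} requires that, for every $v\in\Ua$,
\begin{equation}\label{max}
\hE\big[H(t,\hat M_t,v(t))-H(t,\hat M_t,\hat u(t))\,\big|\,\mathcal G_t\big]\le0\qquad dt\otimes d\PP\text{-a.e.}
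\end{equation}

\section{The finite horizon case}

\subsection{Existence and uniqueness}

The first result serves for both horizons. Put $(\Gamma^um)(t):=\E^{m,u}[\Phi(t)]$.

\begin{theorem}\label{exist}
For all $u\in\Ua$, $g>0$ and flows $m,m'$,
\begin{equation}\label{contr}
\|\Gamma^um-\Gamma^um'\|_g\le\vartheta(g)\|m-m'\|_g .
\end{equation}
Consequently $\Gamma^u$ has a unique fixed point $M^u$ among flows.
\end{theorem}

\begin{proof}
By \eqref{diam}, Lemma \ref{tv}(i) and (A3),
\[
\|\Gamma^um(t)-\Gamma^um'(t)\|^2\le cL^2\textstyle\int_0^t\|m_s-m'_s\|_\mu^2ds .
\]
Integrating against $e^{-2gt}dt$ and using \eqref{fub} gives \eqref{contr}. The flows form a closed subset of $\mathcal H_g$, on which $\Gamma^u$ is a contraction for $g>\rho_*$.
\end{proof}

\subsection{Stochastic maximum principles}

Here $\rho=0$, the performance is $\E^u\int_0^Tf(t,M^u_t,u(t))dt$, and $p(T)=0$. The proof of the next theorem draws on Section 4, which does not depend on it.

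\begin{theorem}
\begin{description}
\item[(i)] Whatever the value of $L$, an optimal control satisfies \eqref{max} on $[0,T]$ for a solution of \eqref{adj} with bounded $p$ and square integrable $\psi$.
\item[(ii)] Suppose that $\hat u$ and such a solution satisfy the hypotheses of Theorem \ref{suf} on $[0,T]$, with $\rho=0$ and with \eqref{budget} replaced by $\int_0^T(aw^2+2\ell w)dt\le\kappa$. Then $\hat u$ is optimal.
\end{description}
\end{theorem}

\begin{proof}
Set $f=0$, $\beta=0$ and $\lambda=1$ after $T$. For (i), apply Theorem \ref{nec} with any $\rho'>\rho_*$ and the reward $e^{\rho't}f$. After $T$ we have $\nabla H=0$, so $\psi$ and $p$ vanish there. For (ii), the estimate \eqref{main} holds on $[0,T]$ with $\rho=0$. Insert $y(t)\le y(T)$, $\|\tilde M_t\|_\mu\le w(t)y(T)$ and $y(T)^2\le2S(T)$.
\end{proof}

\section{The infinite horizon case}

Let $\rho>0$ and $J(u):=\E^u\int_0^\infty e^{-\rho t}f(t,M^u_t,u(t))dt$.

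\begin{problem}\label{prob}
Maximize $J(u)$ over $u\in\Ua$.
\end{problem}

We use the \emph{transversality condition}
\begin{equation}\label{trans}
p\text{ is bounded},\qquad\lim_{t\to\infty}\|p(t)\|_{L^\infty}=0,\qquad\textstyle\int_0^\infty w(t)\|\psi(t)\|_\mu dt<\infty .
\end{equation}
It implies $\E[p(T)(Z^u(T)-\hat Z(T))]\to0$, which is the form taken by the condition of \cite{AO} when the likelihood is the controlled variable.

\begin{lemma}\label{bsde}
Let $F$ be progressive, with $|F(t)|\le l(t)$ for a deterministic integrable function $l$. Put $\bar l(t)=\int_t^\infty l(s)ds$. The equation
\[
dp=-F\,dt+q\,d\hat B+\textstyle\int r\,\hat N(dt,d\zeta)
\]
has a unique solution with $p$ bounded and $\|p(t)\|_{L^\infty}\to0$. It satisfies $|p(t)|\le\bar l(t)$ and, uniformly in $(m,u)$,
\begin{equation}\label{energy}
\E^{m,u}\textstyle\int_t^{t+1}(|q|^2+\|r\|_\nu^2)ds\le C\bar l(t)^2 .
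\end{equation}
\end{lemma}

\begin{proof}
Any such solution satisfies $p(t)=\int_t^\infty\hE[F(s)|\mathcal F_t]ds$. Conversely, this formula defines a solution, because the predictable representation property is preserved by an equivalent change of measure \cite[Theorem III.5.24]{JS}.

Under $\PP^{m,u}$ the drift of $p$ is at most $l+C(|q|+\|r\|_\nu)$ in absolute value. Denote the left side of \eqref{energy}, after localization, by $I$. It\^o's formula for $p^2$ and the bound $\lambda\ge K^{-1}$ give $I\le C\bar l(t)^2+C\bar l(t)\sqrt I$. This proves \eqref{energy}.
\end{proof}

The first equation in \eqref{adj} is the equation of Lemma \ref{bsde} with $F=e^{-\rho t}\hat f+\langle\psi,\Phi_t\rangle$. Given $\psi$, define
\[
\mathcal J(m,u):=\E^{m,u}\textstyle\int_0^\infty\{e^{-\rho t}f(t,m_t,u(t))+\langle\psi(t),\Phi_t-m_t\rangle\}dt .
\]
Note that $\mathcal J(M^u,u)=J(u)$.

\begin{lemma}\label{ident}
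If \eqref{adj} and \eqref{trans} hold, then for every flow $m$ and every $u\in\Ua$,
\[
\mathcal J(m,u)-J(\hat u)=\lim_{T\to\infty}\int_0^T\big\{\E^{m,u}[H(t,m_t,u(t))-\hat H(t)]-\langle\psi(t),m_t-\hat M_t\rangle\big\}dt .
\]
\end{lemma}

\begin{proof}
Under $\PP^{m,u}$ the drift of $p$ is
\[
H(t,m_t,u)-\hat H(t)-e^{-\rho t}f(t,m_t,u)-\langle\psi,\Phi_t\rangle .
\]
By \eqref{energy}, the local martingale part is a martingale on bounded intervals. Take expectations on $[0,T]$ and let $T\to\infty$ to get
\[
\mathcal J(m,u)=\E[p(0)]+\lim_{T\to\infty}\int_0^T\big\{\E^{m,u}[H(t,m_t,u)-\hat H(t)]-\langle\psi,m_t\rangle\big\}dt .
\]
Now subtract the same identity for $(\hat M,\hat u)$.
\end{proof}

\subsection{Sufficient infinite horizon maximum principle}

The entropy rate relative to $\hat u$ is
\[
h(t,\bar m,u):=\tfrac12|\beta-\hat\beta|^2+\textstyle\int\{\lambda\log(\lambda/\hat\lambda)-\lambda+\hat\lambda\}d\nu ,
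\]
where $\beta$ and $\lambda$ are evaluated at $(t,\bar m,u)$.

\begin{theorem}[Sufficient condition of optimality]\label{suf}
Let $U$ be a bounded convex subset of a Euclidean space, and let $\beta$, $\lambda-1\in L^2(\nu)$ and $f$ have bounded continuous derivatives in $u$ on histories of flows. Assume that every $Z^u$ is $\mathbb G$-adapted, as is the case if $\mathbb G=\mathbb F$. Let $\hat u\in\Ua$ have a solution of \eqref{adj} satisfying \eqref{trans}. Suppose that the following hold for constants $a,\ell,\kappa\ge0$.
\begin{enumerate}
\item (Semiconcavity) For a.e.\ $(t,\omega)$, all $u\in U$ and all histories $\bar m$ of flows,
\[
\begin{aligned}
H(t,\bar m,u)\le{}&\hat H(t)+\langle\nabla\hat H(t),\bar m-\hat M_t\rangle+\partial_u\hat H(t)\cdot(u-\hat u(t))\\
&+e^{-\rho t}\big\{\tfrac a2\|\bar m-\hat M_t\|_\mu^2-\kappa h(t,\bar m,u)\big\}.
\end{aligned}
\]
\item (Oscillation) For a.e.\ $t$, the random vector $\nabla\hat H(t)$ lies a.s.\ in a set of diameter at most $2\ell e^{-\rho t}$.
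\item (Maximum condition) The inequality \eqref{max} holds.
\end{enumerate}
If \eqref{budget} is satisfied, then $\hat u$ is optimal for Problem \ref{prob}.
\end{theorem}

\begin{proof}
Fix $u\in\Ua$ and put $\tilde M=M^u-\hat M$. Let
\[
y(t)=\E|Z^u(t)-\hat Z(t)|,\qquad S(t)=\E^u\log\frac{Z^u(t)}{\hat Z(t)}=\E^u\int_0^th(s,M^u_s,u(s))ds .
\]
By \eqref{diam} and Pinsker's inequality, $\|\tilde M(t)\|^2\le y(t)^2\le2S(t)$.

Apply \eqref{max} to $\hat u+(u-\hat u)/j$ and let $j\to\infty$. This gives $\hE[\partial_u\hat H\cdot(u-\hat u)|\mathcal G_t]\le0$ for a.e.\ $t$. Since $Z^u(t)/\hat Z(t)$ is $\mathcal G_t$-measurable, it follows that $\E^u[\partial_u\hat H\cdot(u-\hat u)]\le0$. Hypothesis 2 and the argument for \eqref{diam} give
\[
\|\E^u[\nabla\hat H(t)]-\psi(t)\|_\mu\le\ell e^{-\rho t}y(t).
\]
Lemma \ref{ident} and hypothesis 1 now yield
\begin{equation}\label{main}
J(u)-J(\hat u)\le\int_0^\infty e^{-\rho t}\big\{\tfrac a2\|\tilde M_t\|_\mu^2+\ell y(t)\|\tilde M_t\|_\mu-\kappa S'(t)\big\}dt .
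\end{equation}
Put $I=\int_0^\infty e^{-\rho t}y^2dt$. By \eqref{fub}, $\int e^{-\rho t}\|\tilde M_t\|_\mu^2dt\le\Lambda(\rho)I$. Moreover,
\[
\textstyle\int e^{-\rho t}S'dt=\rho\int e^{-\rho t}S\,dt\ge\rho I/2 .
\]
By Cauchy--Schwarz, the right side of \eqref{main} is at most $\frac12\{a\Lambda(\rho)+2\ell\sqrt{\Lambda(\rho)}-\kappa\rho\}I\le0$.
\end{proof}

\begin{remark}\rm
Let $\lambda=1$, $\beta=\beta_0(t,\bar m)+u$ and $f=f_0(t,\bar m)-f_1(t,u)$, all possibly random. Suppose that $f_1-\frac{\kappa_0}2|u|^2$ is convex and that $f_0+e^{\rho t}q\cdot\beta_0-\frac{a_0}2\|\bar m\|_\mu^2$ is concave. By Young's inequality, hypothesis 1 holds for each $s\in(0,1)$ with
\[
\kappa=(1-s)\kappa_0,\qquad a=a_0+\kappa_0(s^{-1}-1)L^2 .
\]
If $0<L^2\Lambda(\rho)<\rho$, the choice $s=L\sqrt{\Lambda(\rho)/\rho}$ turns \eqref{budget} into
\[
a_0\Lambda(\rho)+2\ell\sqrt{\Lambda(\rho)}\le\kappa_0\big(\sqrt\rho-L\sqrt{\Lambda(\rho)}\,\big)^2 .
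\]
If $L=0$, we may take $\kappa=\kappa_0$ and $a=a_0$, and all three constants depend on the reward alone.
\end{remark}

\subsection{Necessary maximum principle under partial information}

We return to arbitrary $U$ and $\mathbb G$.

\begin{theorem}[Necessary condition of optimality]\label{nec}
Assume (A1)--(A3) and $\rho>\rho_*$, and let $\hat u\in\Ua$.
\begin{enumerate}
\item (Adjoint processes and transversality) The system \eqref{adj} has exactly one solution such that \eqref{trans} holds and $\psi\in\mathcal P_g$ for some $g>\rho_*$. For every $g\in(0,\rho)$, this solution satisfies $\psi\in\mathcal P_g$ and $\|p(t)\|_{L^\infty}\le C_ge^{-gt}$.
\item (Maximum condition) If $\hat u$ is optimal for Problem \ref{prob}, then \eqref{max} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $g\in(\rho_*,\rho)$, so that $\vartheta(g)<1$.

\medskip\noindent\emph{Step 1: the adjoint processes.} For $F$ as in Lemma \ref{bsde}, with solution $(p,q,r)$, define
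\[
\mathcal AF(t):=\hE\big[(\nabla\hat\beta(t))^*q(t)+(\nabla\hat\lambda(t))^*r(t)\big]\in\bar{\mathcal M}.
\]
This is linear in $F$. It is locally square integrable in $t$ by \eqref{fisher} and \eqref{energy}. If $\psi\in\mathcal P_g$, then $F_\psi(t):=\langle\psi(t),\Phi_t\rangle$ is bounded by $l=Kw\|\psi\|_\mu$, and $\bar l(t)\le C_{g'}e^{-g't}$ for every $g'<g$. For such $\psi$, the system \eqref{adj}, \eqref{trans} is therefore equivalent to
\begin{equation}\label{fix}
\psi=\psi_0+\mathcal AF_\psi,\qquad\psi_0:=e^{-\rho t}\hE[\nabla\hat f]+\mathcal A(e^{-\rho t}\hat f).
\end{equation}
By \eqref{energy}, $\psi_0\in\mathcal P_g$.

We estimate $\mathcal AF_\psi$ by duality. Let $v$ be a bounded measurable $\bar{\mathcal M}$-valued function vanishing after some time $T$, and set
\[
Y(t)=\int_0^t\nabla\hat\beta[v]\,d\hat B+\int_0^t\!\!\int\frac{\nabla\hat\lambda[v]}{\hat\lambda}\,d\hat N,\qquad k(t)=\hE[Y(t)\Phi(t)].
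\]
The $\hat\PP$-martingale $Y$ is continuous if $\lambda$ does not depend on the law. Hence \eqref{diam}, \eqref{fisher} and Lemma \ref{tv}(iii) give
\[
\|k(t)\|^2\le cL^2\textstyle\int_0^t\|v(s)\|_\mu^2ds .
\]
By the It\^o isometry and the martingale property of $Y$,
\[
\int_0^\infty\langle\mathcal AF_\psi,v\rangle dt=\hE\Big[Y(T)\Big(p(T)+\int_0^TF_\psi dt\Big)\Big]=\int_0^\infty\hE[Y(t)F_\psi(t)]dt=\int_0^\infty\langle\psi(t),k_t\rangle dt ,
\]
where $p$ is the solution for the driver $F_\psi$. By \eqref{fub}, the last integral is at most
\[
\vartheta(g)\|\psi\|_{\mathcal P_g}\big(\textstyle\int e^{-2gt}\|v\|_\mu^2dt\big)^{1/2}.
\]
Thus $\psi\mapsto\mathcal AF_\psi$ has norm at most $\vartheta(g)<1$ on $\mathcal P_g$, and \eqref{fix} has a unique solution there. The spaces $\mathcal P_g$ decrease as $g$ increases, so the solution does not depend on $g\in(\rho_*,\rho)$. Together with Lemma \ref{bsde}, this proves assertion 1.

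\medskip\noindent\emph{Step 2: the law has no first order effect.} Let $m^\varepsilon$ be flows such that $\tilde m:=m^\varepsilon-\hat M\to0$ in $\mathcal H_g$. Let $u^\varepsilon$ be controls equal to $\hat u$ outside deterministic time sets $E_\varepsilon$ whose measures tend to $0$. Write $\E^\varepsilon=\E^{m^\varepsilon,u^\varepsilon}$. We claim that
\begin{equation}\label{rem}
\mathcal R_\varepsilon:=\int_0^\infty\big\{\E^\varepsilon[H(t,m_t^\varepsilon,u^\varepsilon)-H(t,\hat M_t,u^\varepsilon)]-\langle\psi,\tilde m_t\rangle\big\}dt=o(\|\tilde m\|_g).
\end{equation}
Indeed, $\mathcal R_\varepsilon=\int\langle\psi^\varepsilon(t)-\psi(t),\tilde m_t\rangle dt$, where
\[
\psi^\varepsilon(t)=\int_0^1\E^\varepsilon[\nabla H(t,\hat M_t+s\tilde m_t,u^\varepsilon(t))]ds .
\]
By \eqref{fub}, it suffices to show that $\psi^\varepsilon\to\psi$ in $\mathcal P_g$.

We have $\|\nabla H\|_\mu\le\Theta(t):=C(e^{-\rho t}+|q(t)|+\|r(t)\|_\nu)$. Choose $g'\in(g,\rho)$. By \eqref{energy} and Step 1,
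\[
\textstyle\int_t^{t+1}\|\psi^\varepsilon\|_\mu^2ds\le Ce^{-2g't}
\]
uniformly in $\varepsilon$. So we need only prove convergence in $L^2$ on each interval $[0,T]$.

Let $R^\varepsilon=Z^{m^\varepsilon,u^\varepsilon}/\hat Z$. Lemma \ref{tv}(ii) applies with $V=C\int_0^T(\mathbf 1_{E_\varepsilon}+\|\tilde m_t\|_\mu^2)dt$, and gives
\[
\eta_\varepsilon:=\hE[(R^\varepsilon(T)-1)^2]^{1/2}\to0 .
\]
For $t\le T$,
\[
\|\psi^\varepsilon(t)-\psi(t)\|_\mu\le\eta_\varepsilon\hE[\Theta(t)^2]^{1/2}+\int_0^1\hE\|\nabla H(t,\hat M_t+s\tilde m_t,u^\varepsilon(t))-\nabla\hat H(t)\|_\mu ds .
\]
The last integrand is bounded by $2\Theta$, which is square integrable. It tends to $0$ in measure by (A2), because $\tilde m_t\to0$ and $\mathbf 1_{E_\varepsilon}\to0$ in measure. Dominated convergence proves the claim.

\medskip\noindent\emph{Step 3: a spike moves the law by $O(\varepsilon)$.} Fix $T$ and $v\in\Ua$. For $E_\varepsilon=(t_0,t_0+\varepsilon]\subset[0,T]$, let $u^\varepsilon$ equal $v$ on $E_\varepsilon$ and $\hat u$ elsewhere. By \eqref{contr},
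\begin{equation}\label{spike}
\|M^{u^\varepsilon}-\hat M\|_g\le(1-\vartheta(g))^{-1}\|\Gamma^{u^\varepsilon}\hat M-\hat M\|_g .
\end{equation}
The ratio $R=Z^{\hat M,u^\varepsilon}/\hat Z$ changes only during $E_\varepsilon$. Therefore
\[
\Gamma^{u^\varepsilon}\hat M-\hat M=\hE[(R(T)-1)\Psi],
\]
where $\Psi$ is the bounded $\mathcal F_T$-measurable $\mathcal H_g$-valued variable $t\mapsto\hE[\Phi(t)|\mathcal F_T]$. Martingale representation, applied to each coordinate of $\Psi$, gives
\[
\Psi=\hE[\Psi|\mathcal F_0]+\int_0^TQ\,d\hat B+\int_0^T\!\!\int Q'\,d\hat N .
\]
The function $k(s):=\hE[\|Q(s)\|_g^2+\int\|Q'(s,\zeta)\|_g^2\hat\lambda\,d\nu]^{1/2}$ belongs to $L^2(0,T)$ and does not depend on the spike.

The integrands of $R$ with respect to $\hat B$ and $\hat N$ vanish outside $E_\varepsilon$. On $E_\varepsilon$ their norms are at most $CR(s-)$, and $\hE[R(s)^2]\le C$. By the It\^o isometry,
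\[
\|\Gamma^{u^\varepsilon}\hat M-\hat M\|_g\le C\textstyle\int_{E_\varepsilon}k(s)ds .
\]
If $t_0$ is a Lebesgue point of $k$, then \eqref{spike} gives $\|M^{u^\varepsilon}-\hat M\|_g=O(\varepsilon)$.

\medskip\noindent\emph{Step 4: the maximum condition.} Put $\Delta(t)=H(t,\hat M_t,v(t))-\hat H(t)$. Let $t_0$ also be a Lebesgue point of $\hE[\Delta]$ and of $\hE[\Delta^2]^{1/2}$. Apply Lemma \ref{ident} and Step 2 with $m^\varepsilon=M^{u^\varepsilon}$. Since $\eta_\varepsilon\to0$, optimality gives
\[
0\ge J(u^\varepsilon)-J(\hat u)=\int_{E_\varepsilon}\E^\varepsilon[\Delta(t)]dt+\mathcal R_\varepsilon=\varepsilon\hE[\Delta(t_0)]+o(\varepsilon).
\]
So $\hE[\Delta(t)]\le0$ for a.e.\ $t$, for every $v\in\Ua$.

Now replace $v$ by $\hat u$ outside the set on which the $\mathbb G$-predictable projection of $\Delta$ under $\hat\PP$ is positive. The inequality for this new control shows that $\hE[\Delta(t)|\mathcal G_{t-}]\le0$ a.e. Since $L^2(\mathcal F_T)$ is separable, $\mathcal G_{t-}$ and $\mathcal G_t$ coincide up to null sets for all but countably many $t$. This proves \eqref{max}.
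\end{proof}

The same rate suffices when $b,\sigma,\gamma$ are controlled, if the conclusion is put in integrated form. In that case the reference state depends on the control. We therefore allow $\Phi,\beta,\lambda,f$ to depend on the past of $u$, with the assumptions of Section 2 holding for each control with the same constants.

The \emph{$\varepsilon$-mixture} of $\hat u$ and $u$ tosses an independent coin at time $0$. It uses $u$ with probability $\varepsilon$ and $\hat u$ otherwise. Comparison with mixtures is familiar from potential mean field games; see Lasry and Lions \cite{LL} and Briani and Cardaliaguet \cite{BC}.

\begin{theorem}\label{vol}
In this setting let $\rho>\rho_*$. Then assertion 1 of Theorem \ref{nec} remains true. If $\hat u$ performs at least as well as all of its mixtures, then it maximizes $u\mapsto\mathcal J(\hat M,u)$ over $\Ua$. This is a control problem without mean-field interaction.
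\end{theorem}

\begin{proof}
Step 1 involves only $\hat u$. So do Lemma \ref{ident} and Step 2 when the control is kept equal to $\hat u$. Together they give
\[
\mathcal J(m,\hat u)=J(\hat u)+o(\|m-\hat M\|_g),\qquad\rho_*<g<\rho .
\]
The flow of the mixture solves $m^\varepsilon=(1-\varepsilon)\Gamma^{\hat u}m^\varepsilon+\varepsilon\Gamma^um^\varepsilon$. By \eqref{contr} it exists, and $\|m^\varepsilon-\hat M\|_g\le C\varepsilon$.

The performance of the mixture is $(1-\varepsilon)\mathcal J(m^\varepsilon,\hat u)+\varepsilon\mathcal J(m^\varepsilon,u)$, because the terms containing $\psi$ cancel. By Lemma \ref{tv}(i) and dominated convergence, $\mathcal J(m^\varepsilon,u)\to\mathcal J(\hat M,u)$. The performance therefore equals
\[
J(\hat u)+\varepsilon\{\mathcal J(\hat M,u)-\mathcal J(\hat M,\hat u)\}+o(\varepsilon),
\]
and the conclusion follows.
\end{proof}

\section{Examples: both thresholds are exact}

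In the examples $\mathcal M=\R$ and $|\Phi|\le1$. Given $g>0$, we use the linear functional
\[
z(\bar m):=\Lambda(2g)^{-1/2}\textstyle\int e^{-gs}\bar m(s)\mu(ds).
\]
It has norm one on $\bar{\mathcal M}$ and is bounded on histories of flows.

\begin{theorem}\label{ex1}
Let $\mu$, $L>0$ and $c\in\{1,2/\pi\}$ be given, and let $0<\rho\le\rho_*$. There is a system satisfying (A1)--(A3), with $U=[0,1]$ and without jumps if $c=2/\pi$, that has the following property. For every $\mathbb G$, the control $\hat u=0$ is optimal, but \eqref{max} fails for every locally square integrable predictable pair $(q,r)$.
\end{theorem}

\begin{proof}
Take $d=1$ and $g=\rho_*$. The controller biases a coin, and the interaction then amplifies the bias.

\medskip\noindent\emph{The coin.} Let $I(t)$ be the indicator of $\{t\le\frac12,\ |B(t)|\le1\}$. For $t<2$ put
\[
\Phi=0,\qquad\beta=uI(t),\qquad\lambda=1,\qquad f=G(uI(t)),
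\]
where $G$ will be chosen below. Let $\chi=\sgn B(1)$, and let $W$ be an auxiliary Brownian motion. The derivative of $x\mapsto\E\sgn(x+W(1-t))$ is bounded below by some $c_0\in(0,1]$ for $t\le\frac12$ and $|x|\le1$. It\^o's formula therefore gives
\begin{equation}\label{bias}
\varepsilon:=\E^u[\chi]\ge c_0\bar u,\qquad\bar u:=\E^u\textstyle\int_0^1u(t)I(t)dt .
\end{equation}

\noindent\emph{The amplifier.} For $t\ge2$ there is no control, and $f=-\Phi(t)$. Let $\Sigma(x)=x/(1+2|x|)$. This function is increasing and $C^1$, with $|\Sigma|<\frac12$, $\Sigma'(0)=1$ and $(\Sigma')^2\le1-|\Sigma|$. Write $m(t)=M^u(t+2)$.

If $c=1$, let $\nu$ have total mass $g/2$. Let $\Phi(2)=\chi$, and let $\Phi$ change sign at each later jump of $N$. Take
\[
\beta=0,\qquad\lambda=1-\Phi(t-)\Sigma\big(L\sqrt{2/g}\,z(\bar m)\big).
\]
The bound on $\Sigma'$ gives (A3). Since $m'=-gm+g\Sigma(L\sqrt{2/g}\,z(m_t))$, we have
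\begin{equation}\label{mJ}
m(t)=\varepsilon e^{-gt}+g\int_0^te^{-g(t-s)}\Sigma\big(L\sqrt{2/g}\,z(m_s)\big)ds .
\end{equation}

If $c=2/\pi$, let $dY=-gY\,dt+dB$ for $t\ge2$, with $Y(2)=\chi|B(2)-B(1)|/\sqrt{2g}$. Take
\[
\Phi=\sgn Y,\qquad\beta=\Sigma(Lz(\bar m)),\qquad\lambda=1 .
\]
Let $Y^0$ be a stationary Ornstein--Uhlenbeck process with the same uncontrolled dynamics. Under $\PP^u$, the law of $Y(2)$ has density $1+\varepsilon\sgn(\cdot)$ with respect to that of $Y^0(0)$. Hence
\begin{equation}\label{mD}
\begin{aligned}
m(t)&=\E\big[(1+\varepsilon\sgn Y^0(0))\sgn(Y^0(t)+x(t))\big],\\
x(t)&=\int_0^te^{-g(t-s)}\Sigma(Lz(m_s))ds .
\end{aligned}
\end{equation}
The coefficient of $\varepsilon$ in this expectation is positive and continuous in $x(t)$ for $t>0$. The remaining term is $\E\sgn(Y^0(t)+x)$, whose derivative at $x=0$ is $2\sqrt{g/\pi}$.

In both cases the right side is increasing in $m$ and in $\varepsilon$. Picard iteration from $0$ shows that the solution $m^\varepsilon$ is nonnegative and nondecreasing in $\varepsilon$. By Gronwall's inequality, $m^\varepsilon\le C_T\varepsilon$ on $[0,T]$. Put $\underline m=\liminf_{\varepsilon\downarrow0}m^\varepsilon/\varepsilon$. Fatou's lemma, applied to \eqref{mJ} or \eqref{mD}, gives
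\[
\underline m(t)\ge k_0(t)+L\sqrt{2cg}\int_0^te^{-g(t-s)}z(\underline m_s)ds
\]
for a positive function $k_0$. Thus $A:=\int_0^\infty e^{-\rho t}\underline m\,dt$ satisfies $A\ge A_0+\theta A$, where $A_0>0$ and
\[
\theta=\frac{L\sqrt{2cg}\,\Lambda(\rho+g)}{(\rho+g)\sqrt{\Lambda(2g)}}\ge\vartheta(g)=1 .
\]
Here we used $\rho\le g$. It follows that $A=\infty$. By Fatou's lemma again, the nondecreasing loss
\[
D(\varepsilon):=e^{-2\rho}\textstyle\int_0^\infty e^{-\rho t}m^\varepsilon(t)dt
\]
satisfies $D(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.

\medskip\noindent\emph{The reward.} For $j\ge1$ choose $v_j\in(0,1]$ such that $D(c_0v)\ge4^jv$ on $[0,v_j]$. Set
\[
G(v)=\textstyle\sum_{j\ge1}2^j\min(v,v_j).
\]
Then $G$ is concave, $G(0)=0$, $G(v)\le D(c_0v)$, and $G(v)/v\to\infty$ as $v\downarrow0$. By Jensen's inequality and \eqref{bias},
\[
J(u)\le G(\bar u)-D(c_0\bar u)\le0=J(0),
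\]
so $\hat u=0$ is optimal. For a constant control $v$ and $t\le\frac12$, the left side of \eqref{max} is
\[
e^{-\rho t}G(v)\E[I(t)|\mathcal G_t]+v\,\E[q(t)I(t)|\mathcal G_t].
\]
Wherever $\E[I(t)|\mathcal G_t]>0$, this is positive for $v=1/j$ with $j$ large. Hence \eqref{max} fails for one of these controls.
\end{proof}

\begin{theorem}\label{ex2}
Let $\mu$, $\rho>0$ and $a,\ell,\kappa\ge0$ violate \eqref{budget}. There is a system with $\mathbb G=\mathbb F$, and a control that is not optimal, satisfying all the other hypotheses of Theorem \ref{suf}.
\end{theorem}

\begin{proof}
Take $g=\rho/2$, and let $\nu$ have total mass $g/2$. Let $\Phi(0)=\sgn\xi$, and let $\Phi$ change sign at each jump of $N$. With $U=[-\frac12,\frac12]$, put $\beta=0$, $\lambda=1-\Phi(t-)u$ and
\[
f=\tfrac a2z(\bar m)^2+\ell\,\Phi(t)z(\bar m)-\kappa\tfrac g2(\lambda\log\lambda-\lambda+1).
\]
For $\hat u=0$ we have $\hat M=0$ and $J(0)=0$. The zero processes solve \eqref{adj} and \eqref{trans}. The last term of $f$ is $-\kappa h$, so hypotheses 1--3 hold.

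Fix $T$ and take $u(t)=\eta e^{gt}\mathbf 1_{t\le T}$ with $\eta>0$ small. The flow solves $M'=-gM+gu$ with $M(0)=0$. So it is nonnegative, and $M(t)=\eta\sinh(gt)$ on $[0,T]$. As $t\to\infty$,
\[
e^{-gt}\sinh(gt)\to\tfrac12,\qquad e^{-gt}z\big((\sinh g\,\cdot)_t\big)\to\tfrac12\sqrt{\Lambda(\rho)},
\]
the second limit by monotone convergence. The expected reward after $T$ is nonnegative. The discounted cost of the control is $\kappa\rho T\eta^2/8+o(\eta^2)$. Therefore
\[
\liminf_{\eta\downarrow0}\frac{J(u)}{\eta^2}\ge\frac T8\big\{a\Lambda(\rho)+2\ell\sqrt{\Lambda(\rho)}-\kappa\rho\big\}+o(T).
\]
The right side is positive for large $T$, so $\hat u$ is not optimal.
\end{proof}

\begin{remark}\rm
Neither threshold can be lowered by restricting to the Sobolev space of measures of \cite{AO}. In either example take the state $X=R\Phi$, with $R>0$, and let $e$ be the unit vector along $\delta_R-\delta_{-R}$. The scalar product of $e$ with $\sqrt{n-1}\,\delta_{X(t)}$ equals $\theta_R\Phi(t)$, where
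\[
\theta_R=\tfrac12\sqrt{n-1}\,\|\delta_R-\delta_{-R}\|\to1\qquad\text{as }R\to\infty .
\]
Thus Theorem \ref{ex2}, and Theorem \ref{ex1} for $\rho<\rho_*$, hold in that space as well.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AO} Agram, N., \& {\O}ksendal, B. (2019). Mean-field stochastic control with elephant memory in finite and infinite time horizon. Stochastics 91; arXiv:1804.09918.

\bibitem{AV} Aseev, S. M., \& Veliov, V. M. (2012). Maximum principle for infinite-horizon optimal control problems with dominating discount. Dyn. Contin. Discrete Impuls. Syst. Ser. B 19, 43--63.

\bibitem{BC} Briani, A., \& Cardaliaguet, P. (2018). Stable solutions in potential mean field game systems. NoDEA 25.

\bibitem{CL} Carmona, R., \& Lacker, D. (2015). A probabilistic weak formulation of mean field games and applications. Ann. Appl. Probab. 25, 1189--1231.

\bibitem{CT} Choutri, S. E., \& Tembine, H. (2018). A stochastic maximum principle for Markov chains of mean-field type. Games 9.

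\bibitem{DV} Davis, M. H. A., \& Varaiya, P. (1973). Dynamic programming conditions for partially observable stochastic systems. SIAM J. Control 11, 226--261.

\bibitem{DNY} Djaber, I., Nawel, H., \& Yakhlef, S. (2026). Infinite horizon optimal control of forward-backward stochastic Volterra equations with delay. arXiv:2604.00937.

\bibitem{DH} Djehiche, B., \& Hamad\`ene, S. (2020). Optimal control and zero-sum stochastic differential game problems of mean-field type. Appl. Math. Optim. 81, 933--960.

\bibitem{GMW} Guatteri, G., Masiero, F., \& Wessels, L. (2025). Peng's maximum principle for stochastic delay differential equations of mean-field type. arXiv:2512.00934.

\bibitem{HMP} Hafsi, Y., Mekkaoui, S., \& Pham, H. (2026). Stochastic maximum principle for McKean--Vlasov control with discrete path dependence. arXiv:2609.04588.

\bibitem{Ha} Hajek, B. (1985). Mean stochastic comparison of diffusions. Z. Wahrsch. Verw. Gebiete 68, 315--329.

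\bibitem{H} Halkin, H. (1974). Necessary conditions for optimal control problems with infinite horizons. Econometrica 42, 267--272.

\bibitem{JS} Jacod, J., \& Shiryaev, A. N. (2003). Limit Theorems for Stochastic Processes, 2nd ed. Springer.

\bibitem{La} Lacker, D. (2018). On a strong form of propagation of chaos for McKean--Vlasov equations. Electron. Commun. Probab. 23.

\bibitem{LL} Lasry, J.-M., \& Lions, P.-L. (2007). Mean field games. Jpn. J. Math. 2, 229--260.

\bibitem{OV} Orrieri, C., \& Veverka, P. (2017). Necessary stochastic maximum principle for dissipative systems on infinite time horizon. ESAIM Control Optim. Calc. Var. 23; arXiv:1503.07760.

\bibitem{OP} Ouyang, D., \& Pham, H. (2026). Global well-posedness for McKean--Vlasov control with discrete path dependence and convex law penalties. arXiv:2611.41365.

\end{thebibliography}

\end{document}
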